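# A bonus that justifies itself: Calibrated premiums for identical risks under optimal claim reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether claim statistics can confirm a no-claim discount when all policyholders carry the same compound Poisson risk. The premium is a nonincreasing function of the time since the last report, there is no deductible, and policyholders with linear or exponential utility report optimally. A scale is called self-justifying if every premium level collects, in expectation, $1+\theta$ times the claims reported at that level. We show that a non-flat scale of this kind exists if and only if the maturity is at least a critical value $T^*$, which is determined by a planar differential equation. Two classes then suffice. If $\lambda$ is the loss intensity, the infimum of $\lambda T^*$ over risk aversions and continuous positive loss densities with finite mean is
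$$\frac1\theta+\frac1{1+\theta}+2\log\Big(1+\frac1\theta\Big).$$
For contracts of exponentially distributed duration, we find the exact existence condition and all scales that are correct at every value of the claim-free clock.

## 1 Introduction

The usual argument for a bonus-malus system is statistical. Policyholders differ in ways the insurer cannot observe, so a claim is evidence of a bad risk. The scale is then checked by comparing premiums and claims within each class. The requirement that they balance at every premium level is known as autocalibration, see Denuit et al. (2021).

The insurer only sees reported claims, however, and these depend on the scale. A policyholder with a discount to lose pays small losses privately and therefore looks like a good risk. Optimal reporting for a given scale is studied by Haehling von Lanzenauer (1974), De Pril (1979), Zacks and Levikson (2004) and Cao et al. (2025). Enzi and Thonhauser (2026) introduce a continuous-time model in which the premium depends on a clock that every report resets, and characterize its value function as a viscosity solution. Their loss process is compound Poisson with known parameters, so the clock says nothing about future losses. Can the discount nevertheless be correct, solely because of the reporting that it causes?

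Several authors let premiums respond to reporting. Norberg (1975) and Sundt (1989) adapt credibility premiums to bonus hunger, and Ludkovski and Young (2010) study an equilibrium between reporting and Bayesian pricing. In these papers the insurer learns about an unknown risk type. Liang et al. (2026) consider identically distributed risks and prove, under regularity conditions, that two competing insurers have Nash equilibrium premiums. There, the ratio of the two class premiums is fixed in advance and the classes need not balance. Rubinstein and Yaari (1983) explain discounts as an incentive for loss prevention, which is absent here. The general idea that a classification can create the evidence for itself appears in Coate and Loury (1993) and, as performative stability, in Perdomo et al. (2020). To our knowledge, it has not been determined when bonus hunger alone sustains a calibrated scale.

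We answer this question in the clock model, for full insurance and linear or exponential utility. The entry position on the scale is treated as part of the contract.

- For a fixed maturity $T$, a non-flat self-justifying scale exists exactly when $T\ge T^*$. The obstruction applies to every nonincreasing scale, with finitely or infinitely many levels. The threshold is attained by two classes with no return before maturity.
- The formula in the abstract is the best distribution-free lower bound on $\lambda T^*$. With a loading of 25%, more than eight expected losses per contract are needed.
- If $T^*<\infty$, then every sufficiently long waiting period and maturity admit at least two self-justifying two-class systems. This includes systems in which the discount can be regained many times.
- For an exponential duration, the non-flat scales that are correct at every clock value form an explicit one-parameter family, nonempty exactly above a critical loading. Letting such premiums depend on all past reporting dates adds only the boundary case.

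Section 2 describes the model and solves the policyholder's problem. Section 3 determines the critical maturity. Section 4 treats two-class systems with return, and Section 5 contracts without a fixed maturity. Section 6 contains an example.

## 2 Model setup

Losses arrive according to a Poisson process $N$ with intensity $\lambda>0$. Their sizes $Y_j$ are i.i.d. copies of $Y$, independent of $N$. We assume that $\mathbb E[Y]<\infty$ and that the distribution function $F$ has a density $f$ which is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Given a loading $\theta>0$, the flat premium is
$$P=(1+\theta)\lambda\mathbb E[Y].$$

The clock $A_t$ starts at $a_0\ge0$, grows at unit speed and is set to zero at each report. The premium rate is $\pi(A_t)=P-g(A_t)$, where the discount $g:[0,\infty)\to[0,P]$ is nondecreasing. We call $(g,a_0)$ a *bonus scale*. The premium functions of Enzi and Thonhauser (2026), with waiting period $\mathcal S$, correspond to $\pi(a)=\pi_2(a)$ for $a<\mathcal S$ (class 2) and $\pi(a)=\pi_1(a-\mathcal S)$ for $a\ge\mathcal S$ (class 1). By a *two-class system* we mean constant premiums $\pi_1<\pi_2$ and $a_0=\mathcal S$.

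A strategy is a process $\alpha\ge0$ which is predictable in the filtration of the losses. A loss at time $t$ is reported if it exceeds $\alpha_t$. With an income rate $c>P$, wealth evolves as
$$\mathrm dX_t=(c-P+g(A_t))\,\mathrm dt-Y_{N_t}\mathbf 1_{\{Y_{N_t}\le\alpha_t\}}\,\mathrm dN_t.$$
The policyholder maximizes $\mathbb E[h(X_\zeta)]$, where $h(x)=-e^{-\gamma x}$ for $\gamma>0$ and $h(x)=x$ for $\gamma=0$. We consider two durations:

- **(F)** $\zeta=T$ is fixed. We put $\rho=r=0$.
- **(O)** $\zeta$ is exponential with rate $\rho>0$ and independent of the losses. We put $r=\rho+\gamma(c-P)$.

Let $u(y)=(e^{\gamma y}-1)/\gamma$, with $u(y)=y$ for $\gamma=0$. For $b\in\mathbb R$, define
$$q(b)=\lambda(1-F(b)),\qquad Q(b)=(1+\theta)\lambda\mathbb E[Y\mathbf 1_{\{Y\le b\}}],\qquad H(b)=\lambda\mathbb E[u(Y\wedge b)].$$
Under the barrier $b$, reports arrive at rate $q(b)$ and justify the discount $Q(b)$. Both $Q$ and $H$ are continuously differentiable, with
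$$H(0)=0,\qquad H'(b)=e^{\gamma b}q(b)>0,\qquad Q(b)<P,\qquad Q(b)\le C_Qb^2 \tag{2.1}$$
for some constant $C_Q$. We define the *critical loading* $\theta^*(r)$ by
$$1+\theta^*(r)=\inf_{b>0}\frac{H(b)+ru(b)}{\lambda\mathbb E[Y\mathbf 1_{\{Y\le b\}}]}.$$
Thus $\theta>\theta^*(r)$ means that $Q(b)>H(b)+ru(b)$ for some $b>0$.

To treat all cases together, let $z$ be the rating state. We write $z+s$ for the state after $s$ time units without a report, and $z^\circ$ for the state just after a report. In case (F), $z=(\tau,a)$ consists of the time to maturity $\tau=\tau(z)\le T$ and the clock, so $z+s=(\tau-s,a+s)$ and $z^\circ=(\tau,0)$. In case (O), $z=a$ and $\tau(z)=\infty$. In case (O) we also allow $z=(t;t_1,\dots,t_n)$, the current date together with all past reporting dates.

The next lemma uses standard iteration and verification arguments for piecewise deterministic processes, cf. Davis (1993).

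**Lemma 2.1.** *Let the discount be a Borel function $g(z)\in[0,P]$. There is a unique bounded Borel function $w$ which is Lipschitz along $s\mapsto z+s$, vanishes where $\tau(z)=0$, and satisfies*
$$\frac{\mathrm d}{\mathrm ds}w(z+s)=\big[ru(w)+H(b)-g\big](z+s),\qquad b(z):=w(z)-w(z^\circ), \tag{2.2}$$
*for every $z$ and almost every $s$. It is nonnegative. With $\zeta$ denoting the remaining duration, the value function is*
$$V(z,x)=\mathbb E\big[h\big(x+(c-P)\zeta+w(z)\big)\big]. \tag{2.3}$$
*A strategy is optimal if and only if it equals $b_t:=b(z_{t-})^+$ for almost all $(t,\omega)$.*

*Proof.* Let $\bar w=P\tau$ in case (F) and $\bar w=u^{-1}(P/r)$ in case (O). For large $L$, the operator
$$\mathcal Tw(z)=\int_0^{\tau(z)}e^{-Ls}\big[g+Lw-ru(w)-H(b)\big](z+s)\,\mathrm ds$$
preserves order on the Borel functions with $0\le w\le\bar w$. We have $\mathcal T0\ge0$. Since $\bar w(z^\circ)=\bar w(z)$, we also have $\mathcal T\bar w\le\bar w$. Hence $\mathcal T^n0$ increases to a fixed point, which solves (2.2).

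Now take any bounded solution and define $V$ by (2.3). Then
$$V(z,x-y)-V(z,x)=-V_x(z,x)u(y),\qquad V(z^\circ,x)=V(z,x-b(z)).$$
By (2.2), the process $U_t=e^{-\rho t}V(z_t,X_t)+\int_0^t\rho e^{-\rho s}h(X_s)\,\mathrm ds$ has drift $-e^{-\rho t}V_x\,\mathcal E(z_t,\alpha_t)$, where
$$\mathcal E(z,\alpha)=\lambda\mathbb E\big[u(Y)\mathbf 1_{\{Y\le\alpha\}}+u(b(z))\mathbf 1_{\{Y>\alpha\}}\big]-H(b(z))\ge0.$$
Since $f>0$, equality holds exactly for $\alpha=b(z)^+$.

Suppose that $\alpha$ has finite expected utility. For $s\le t$ we have $X_t-ct\le X_s\le x+ct$. Therefore $\sup_{s\le t}|U_s|\le C_t(1+|h(X_t)|)$, which is integrable. Stopping at the $n$-th loss and letting $n\to\infty$ gives
$$\mathbb E[U_t]=V(z,x)-\mathbb E\int_0^te^{-\rho s}V_x\,\mathcal E(z_s,\alpha_s)\,\mathrm ds.$$
In case (F), take $t=T$. In case (O), $e^{-\rho t}\mathbb E|h(X_t)|$ is integrable in $t$, so we can let $t\to\infty$ along a sequence on which it tends to zero. In both cases the left side becomes $\mathbb E[h(X_\zeta)]$.

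It remains to check that the bounded strategy $b_t$ has finite expected utility. This is clear except in case (O) with $\gamma>0$. There, $U$ is a martingale on bounded intervals and $V\le0$, so $\mathbb E\int_0^t\rho e^{-\rho s}h(X_s)\,\mathrm ds\ge V(z,x)$ for all $t$. This proves (2.3) and the optimality criterion. Uniqueness of $w$ follows from (2.3). $\square$

We call a scale *self-justifying* if, under optimal reporting,
$$\mathbb E\int_0^\zeta\mathbf 1_{\{g(A_t)\in G\}}\pi(A_t)\,\mathrm dt=(1+\theta)\,\mathbb E\int_0^\zeta\mathbf 1_{\{g(A_{t-})\in G\}}Y_{N_t}\mathbf 1_{\{Y_{N_t}>b_t\}}\,\mathrm dN_t$$
for every Borel set $G$. This can only hold for premiums in $[0,P]$, so our range for $g$ is no restriction. By compensation, the condition reads
$$\mathbb E\int_0^\zeta\mathbf 1_{\{g(A_t)\in G\}}\big(Q(b_t)-g(A_t)\big)\,\mathrm dt=0. \tag{2.4}$$
The expected time spent in a set of states is called its *exposure*. A scale is *flat* if $\{g>0\}$ has zero exposure. The flat scale $g\equiv0$ is always self-justifying.

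## 3 The critical maturity

In this section and the next we are in case (F). We put $v(\tau)=w(\tau,0)$.

**Lemma 3.1.** *For a bonus scale, $b\ge0$, and $v$ is nondecreasing and Lipschitz. Adding a constant to $g$ leaves $b$ unchanged, and changing $g$ by at most $\varepsilon$ changes $b$ by at most $2T\varepsilon$. For each state $(\tau_1,a)$, the function $\beta(\tau)=b(\tau,a+\tau_1-\tau)$ satisfies*
$$\beta'(\tau)=g(a+\tau_1-\tau)-H(\beta(\tau))-v'(\tau)\quad\text{a.e. on }[0,\tau_1],\qquad\beta(0)=0. \tag{3.1}$$

*Proof.* By (2.3), $w(\tau,a)$ is the largest certainty equivalent of the discounts received minus the losses withheld during $[0,\tau]$. Certainty equivalents are monotone and commute with adding constants. A fixed strategy reports the same losses for every $a$ and $g$. Hence $w$ is nondecreasing in $a$, and the statements about changing $g$ follow.

Let $\tau<\tau'$. Extending a strategy by reporting everything after time $\tau$ shows $v(\tau')\ge v(\tau)$. Restricting a strategy to $[0,\tau]$ shows $v(\tau')\le v(\tau)+P(\tau'-\tau)$. Equation (3.1) now follows from (2.2). $\square$

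For $\delta\in(0,P]$, let $(y,j)=(y_\delta,j_\delta)$ solve
$$y'=\delta-H(y),\qquad j'=Q(y)-\delta-q(y)j,\qquad y(0)=j(0)=0. \tag{3.2}$$
Here $y$ is the barrier of a policyholder whose discount $\delta$ is lost for good at the first report, and $j$ is the expected excess of the justified discount over the granted one. Since $y''=-H'(y)y'$, we have $y'>0$ and $0\le y(\tau)\le\delta\tau$. With $\inf\emptyset=\infty$, define
$$T(\delta)=\inf\{\tau>0:j_\delta(\tau)\ge0\},\qquad T^*=\inf_{0<\delta\le P}T(\delta).$$

**Lemma 3.2.** *There is $m\in(0,\infty]$ such that $j'<0$ on $[0,m)$, while $j'>0$ and $(1+\theta)y+j>0$ on $(m,\infty)$. In particular, $j<0$ on $(0,T(\delta))$ and $j>0$ on $(T(\delta),\infty)$.*

*Proof.* We have $j'(0)=-\delta$. Let $m$ be the first zero of $j'$, and suppose that it is finite. With $\varphi=(1+\theta)y+j$,
$$j''=\lambda f(y)y'\varphi-q(y)j'.$$
As $j''(m)\ge0$, we get $\varphi(m)\ge0$. Also $\varphi'(m)>0$, so $\varphi>0$ on a maximal interval $(m,m')$. The displayed equation gives $j'>0$ there. Thus $\varphi$ increases on $(m,m')$, and $m'=\infty$. $\square$

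A chance of regaining the discount lowers the barrier, through the term $v'$ in (3.1). This reduces the justified discount, but it also removes policyholders sooner from a class that may be running a deficit. The two effects have opposite signs, so the balance is not monotone in the barrier. The following comparison is the main step of the section.

**Lemma 3.3.** *Let $\beta:[0,\tau_1]\to[0,\infty)$ be Lipschitz, with $\beta(0)=0$ and $\beta'\le\delta-H(\beta)$ a.e. Let*
$$k'=Q(\beta)-\delta-q(\beta)k,\qquad k(0)=0.$$
*Then $\beta\le y_\delta$, and $k(\tau)<0$ for all $\tau\in(0,\tau_1]$ with $\tau<T(\delta)$.*

*Proof.* Since $H$ is increasing, $\beta\le y$. Hence $\sigma=y^{-1}\circ\beta$ is Lipschitz, with $0\le\sigma(\tau)\le\tau$ and $\sigma'\le1$ a.e. The function $\Gamma(b,k)=Q(b)-\delta-q(b)k$ is decreasing in $k$, and
$$\partial_b\Gamma(b,k)=\lambda f(b)\big((1+\theta)b+k\big). \tag{3.3}$$
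Put
$$\Phi(\tau)=\max\big\{j(\sigma(\tau)\wedge m),\ j(\tau\vee m)\big\},$$
omitting the second entry if $m=\infty$. This function is Lipschitz, and $\Phi(0)=0$. We claim that $k'\le\Phi'$ a.e. on $\{k>\Phi\}$. There are two cases.

1. Let $\sigma(\tau)\le m$. Then $k>j(\sigma)$, so
$$k'\le\Gamma(y(\sigma),j(\sigma))=j'(\sigma)\le0.$$
The first entry of $\Phi$ has derivative $j'(\sigma)\sigma'\ge j'(\sigma)$, and the second has a nonnegative derivative. Thus $k'\le\Phi'$.

2. Let $\sigma(\tau)>m$. Then $\Phi=j$ near $\tau$. For $b\ge\beta(\tau)$, Lemma 3.2 gives
$$(1+\theta)b+j(\tau)\ge(1+\theta)y(\sigma)+j(\sigma)>0.$$
By (3.3), $k'\le\Gamma(\beta,j(\tau))\le\Gamma(y(\tau),j(\tau))=\Phi'$.

It follows that $k\le\Phi$. For $0<\tau<T(\delta)$ we have $\Phi(\tau)\le0$, with equality only if $\beta(\tau)=0$. If $k(\tau)=0$ at such a point, then $\beta(\tau)=0$ and $k'(\tau)=-\delta$. This makes $k$ positive just before $\tau$, a contradiction. $\square$

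**Theorem 3.1.** *Consider a fixed maturity $T$.*

*(a) If a non-flat bonus scale is self-justifying, then $T\ge T^*$, and the premium of a policyholder without reports is constant on $(T-T^*,T)$. Moreover, $F(b_t)>1/(1+\theta)$ on a set of positive exposure.*

*(b) If $T\ge T^*$, there is a self-justifying two-class system for every $\mathcal S\ge T$.*

*(c) We have $T^*<\infty$ if and only if $\theta>\theta^*(0)$. For $\gamma=0$ this always holds.*

*Proof.* (a) Let $\delta=g((a_0+T)-)$, which is positive because the scale is not flat. Since $A_t\le a_0+t$, no larger discount is granted before $T$. By Lemma 3.1, the function $\beta$ of every visited state satisfies the hypotheses of Lemma 3.3. In particular,
$$b_t\le y_\delta(T-t)\le\delta(T-t). \tag{3.4}$$

Suppose that $g(a)<\delta$ for all $a<a_0+T$. For $0<\varepsilon<T$, the discounts in $G=(g(a_0+T-\varepsilon),P]$ have positive exposure and occur only after time $T-\varepsilon$. Then (2.4) and (3.4) give $g(a_0+T-\varepsilon)\le Q(\delta\varepsilon)$. Letting $\varepsilon\to0$ yields $\delta\le0$, a contradiction. Therefore
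$$t_1=\inf\{t\ge0:g(a_0+t)=\delta\}<T.$$
The level $\delta$ has positive exposure and is not reached before $t_1$.

The reports divide $[0,T]$ into intervals. Each contains at most one sojourn at level $\delta$, which starts at a stopping time and lasts until the next report or maturity. Consider a sojourn starting with time to maturity $\tau_1\in(0,T-t_1]$. By the strong Markov property, its conditional contribution to (2.4) with $G=\{\delta\}$ is
$$\int_0^{\tau_1}\exp\Big(-\int_\tau^{\tau_1}q(\beta(s))\,\mathrm ds\Big)\big(Q(\beta(\tau))-\delta\big)\,\mathrm d\tau=k(\tau_1). \tag{3.5}$$
If $T-t_1<T(\delta)$, all contributions are negative by Lemma 3.3, which contradicts (2.4). Hence $T-t_1\ge T(\delta)\ge T^*$.

By (2.4), $Q(b_t)\ge\delta$ on a set of positive exposure. By (3.4) and $y_\delta'>0$, we have $H(b_t)<\delta$. Finally, $Q(b)>H(b)\ge\lambda\mathbb E[Y\wedge b]$ implies
$$\theta bF(b)\ge\theta\mathbb E[Y\mathbf 1_{\{Y\le b\}}]>b(1-F(b)),$$
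that is, $F(b)>1/(1+\theta)$.

(b) We first show that the infimum $T^*$ is attained. If $T(\delta)<\infty$, then $y'$ and $j'$ are positive at $T(\delta)$, so
$$H(b)<\delta<Q(b)\qquad\text{for }b=y_\delta(T(\delta)). \tag{3.6}$$
As $b\le\delta T(\delta)$, (2.1) gives $C_Q\,\delta\,T(\delta)^2>1$. Thus $T^*>0$, and a minimizing sequence has an accumulation point $\delta_0>0$. By continuous dependence, $j_{\delta_0}(T^*)=0$.

Lemma 3.2 now gives $j_{\delta_0}(T)\ge0$, whereas $j_P(T)<0$ because $Q<P$. Choose $\delta\in[\delta_0,P)$ with $j_\delta(T)=0$, and let $g=\delta\mathbf 1_{[\mathcal S,\infty)}$ and $a_0=\mathcal S$. After a report, no discount is received before maturity. Hence $v=0$, and the barrier is zero in class 2, which is therefore balanced. In class 1 the barrier is $y_\delta(T-t)$. By (3.5), the balance of that class is $j_\delta(T)=0$.

(c) Necessity follows from (3.6). Conversely, choose $b>0$ and $\delta$ with $H(b)<\delta<Q(b)$. Then $y_\delta$ exceeds $b$ after a finite time. From then on, $j'\ge Q(b)-\delta>0$ as long as $j<0$, so $T(\delta)<\infty$. For $\gamma=0$ we have $Q(b)-H(b)\to\theta\lambda\mathbb E[Y]>0$ as $b\to\infty$. $\square$

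By part (a), a strictly decreasing premium function $\pi_1$ is never self-justifying under a fixed maturity. We next determine how small the critical maturity can be.

**Theorem 3.2.** *The critical maturity is nondecreasing in $\gamma$. Over all $\gamma\ge0$ and all loss distributions allowed in Section 2,*
$$\inf\lambda T^*=\ell(\theta):=\frac1\theta+\frac1{1+\theta}+2\log\Big(1+\frac1\theta\Big).$$

*Proof.* On $[0,\infty)$, the function $H$ is nondecreasing in $\gamma$, while $Q$ and $q$ do not depend on $\gamma$. The solution $(y,j)$ for a larger $\gamma$ can therefore serve as $(\beta,k)$ in Lemma 3.3 for a smaller one. Thus each $T(\delta)$ is nondecreasing in $\gamma$.

We may now take $\gamma=0$ and, after rescaling time, $\lambda=1$. Put $\Lambda(\tau)=\int_0^\tau q(y(s))\,\mathrm ds$. Since $H'=q$ and $Q(y)=(1+\theta)(H(y)-yq(y))$, we have
$$y'=\delta e^{-\Lambda},\qquad Q(y)=(1+\theta)(\delta-y'-y\Lambda').$$
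Consequently $(je^\Lambda)'=\theta\delta e^\Lambda-(1+\theta)(ye^\Lambda)'$, and
$$\frac{j(T)}\delta=\theta\int_0^Te^{\Lambda(\tau)-\Lambda(T)}\,\mathrm d\tau-(1+\theta)\int_0^Te^{-\Lambda(\tau)}\,\mathrm d\tau. \tag{3.7}$$
Let $L=\Lambda(T)\in(0,T]$ and $p=1-e^{-L}$. Inserting $\Lambda(\tau)\le\tau\wedge L$ into both integrals gives
$$\frac{j(T)}\delta\le(T-L)\big((1+\theta)p-1\big)-p. \tag{3.8}$$
So $j(T)\ge0$ requires $p>1/(1+\theta)$ and
$$T\ge-\log(1-p)+\frac p{(1+\theta)p-1}.$$
The right side tends to infinity at both ends of $(1/(1+\theta),1)$. Its only critical point is $p_*=(1+2\theta)/(1+\theta)^2$, where it equals $\ell(\theta)$. This proves the lower bound.

For sharpness, let $Y^{(n)}$ be gamma distributed with shape $n$ and mean one, and take $\delta=1/p_*\in(1,1+\theta)$. Since $Y^{(n)}\to1$ in $L^1$, we have $H_n(b)\to b\wedge1$ uniformly. Hence $y_n$ converges locally uniformly to the solution of $y'=\delta-(y\wedge1)$, $y(0)=0$. This solution is strictly increasing and crosses one at $L_*=-\log(1-p_*)$. By dominated convergence, $\Lambda_n(\tau)\to\tau\wedge L_*$. For $T>\ell(\theta)$, the expression (3.7) therefore converges to the right side of (3.8) at $p_*$, which is positive. Thus $T^*\le T$ for large $n$. $\square$

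## 4 Two-class systems with return

The systems in Theorem 3.1(b) do not restore the discount before maturity. We now let $\mathcal S$ and $T$ be large independently of each other.

By Lemma 3.1, reporting in a two-class system depends on the premiums only through the surcharge $\Delta=\pi_2-\pi_1$. Let $\bar Q_i(\Delta)$ be the exposure-weighted average of $Q(b_t)$ in class $i$, and put
$$R(\Delta)=\bar Q_1(\Delta)-\bar Q_2(\Delta),\qquad0\le\Delta\le P.$$
An insurer who re-estimates both premiums from the reported claims obtains the new surcharge $R(\Delta)$. The self-justifying two-class systems are exactly the positive fixed points of $R$, with $\pi_i=P-\bar Q_i(\Delta)$. For $0\le\Delta<H(\infty)$, let $R_\infty(\Delta)=Q(H^{-1}(\Delta))$.

**Lemma 4.1.** *The map $R$ is continuous. Let $0<\Delta_1\le P$ with $\Delta_1<H(\infty)$, and put $\kappa=q(H^{-1}(\Delta_1))$. There is a constant $C$ such that*
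$$|R(\Delta)-R_\infty(\Delta)|\le Ce^{-\kappa(\mathcal S\wedge T)/2}\qquad\text{for all }\Delta\in[0,\Delta_1]\text{ and }\mathcal S,T\ge2.$$

*Proof.* We may take $g=\Delta\mathbf 1_{[\mathcal S,\infty)}$. The barriers for two surcharges differ by at most $2T|\Delta-\tilde\Delta|$. When driven by the same losses, the two clocks agree until a loss falls between the barriers. By uniform continuity of $F$, the probability of this event tends to zero as $\tilde\Delta\to\Delta$. Both classes have positive exposure, so $R$ is continuous.

Let $B=H^{-1}(\Delta)$. By (3.1), $0\le b\le B$, and on $[0,B]$ we have $H'\ge q\ge\kappa$. In class 2, (3.1) gives $\beta'\le-\kappa\beta$. A path without reports either reaches clock value $\mathcal S$, where $\beta\le B$, or first reaches maturity, where $\beta=0$. Hence
$$b(\tau,a)\le Be^{-\kappa(\mathcal S-a)},\qquad a<\mathcal S. \tag{4.1}$$
Integrating (3.1) along the path from $(\tau,0)$ shows, for $0\le s\le1\wedge\tau$,
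$$v(\tau)-v(\tau-s)\le b(\tau-s,s)\le Be^{-\kappa(\mathcal S-1)}.$$
In class 1 we have $(B-\beta)'\le v'-\kappa(B-\beta)$. Solving this inequality and summing over unit intervals gives
$$0\le B-b(\tau,a)\le Be^{-\kappa\tau}+\frac{Be^{-\kappa(\mathcal S-1)}}{1-e^{-\kappa}},\qquad a\ge\mathcal S. \tag{4.2}$$

It remains to average these estimates. Reports have intensity between $\kappa$ and $\lambda$. The probability of being in class 1 at time $t$ therefore lies between $e^{-\lambda t}$ and $e^{-\kappa t}+e^{-\kappa\mathcal S}$. By (4.2), the class 1 average of $B-b_t$ is at most a constant times $Te^{-\kappa T}+e^{-\kappa\mathcal S}$.

Class 2 has exposure at least $(T-1)(1-e^{-\kappa})$. At any time, the probability of being in class 2 with $A_t>\mathcal S/2$ is at most $e^{-\kappa\mathcal S/2}$. By (4.1), the class 2 average of $b_t$ is at most
$$\frac{2BTe^{-\kappa\mathcal S/2}}{(T-1)(1-e^{-\kappa})}.$$
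The assertion follows because $Q(0)=0$ and $Q$ is Lipschitz on $[0,H^{-1}(\Delta_1)]$. $\square$

**Theorem 4.1.** *Let $\theta>\theta^*(0)$, and choose $\Delta_0$ with $R_\infty(\Delta_0)>\Delta_0$. There is $n_0$ such that the following holds for all $\mathcal S,T\ge n_0$.*

*(a) There are self-justifying two-class systems with surcharges $\Delta_-\in(0,\Delta_0)$ and $\Delta_+\in(\Delta_0,P)$.*

*(b) If also $P<H(\infty)$, then $R$ maps $[\Delta_0,P]$ into itself.*

*Proof.* Any $b>0$ with $Q(b)>H(b)$ provides a suitable $\Delta_0=H(b)$, and necessarily $\Delta_0<P$. By Lemma 4.1, $R(\Delta_0)>\Delta_0$ for large $\mathcal S\wedge T$. On the other hand, $R(P)<P$, and $R(\Delta)\le Q(\Delta T)<\Delta$ for small $\Delta>0$ by (2.1). Continuity gives (a).

For (b), apply Lemma 4.1 with $\Delta_1=P$, and use that $R_\infty$ is increasing and $R<P$. $\square$

**Remark 4.1.** The condition $P<H(\infty)=\lambda\mathbb E[u(Y)]$ says that the policyholder prefers full cover at the flat premium to no cover. Under (b), repeated re-estimation never removes a surcharge that starts in $[\Delta_0,P]$, although all risks are identical. A sufficiently small surcharge disappears under the iteration $\Delta\mapsto R(\Delta)^+$, since $R(\Delta)=O(\Delta^2)$.

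## 5 Contracts without a fixed maturity

We turn to case (O), where much more than balance on average is possible. A Borel discount $g(z)\in[0,P]$, not necessarily monotone, is called *exact* if
$$g(z+s)=Q(b(z+s))\qquad\text{for every $z$ and almost every }s\ge0.$$
The premium then equals the loaded rate of reported claims at almost every instant, which implies (2.4). Define
$$K(b)=e^{-\gamma b}\big(Q(b)-H(b)-ru(b)\big),\qquad\eta^*=\max_{b\ge0}K(b).$$
The maximum exists because $K(0)=0$ and $K(b)<0$ for large $b$. It is positive exactly when $\theta>\theta^*(r)$.

**Theorem 5.1.** *Consider an exponential duration and discounts that depend only on the clock.*

*(a) Up to null sets, the exact discounts are $g=0$ and $g_\eta=Q\circ b_\eta$ for $0<\eta\le\eta^*$, where*
$$a=\int_0^{b_\eta(a)}\frac{e^{-\gamma y}}{\eta-K(y)}\,\mathrm dy. \tag{5.1}$$
*The function $b_\eta$ is the optimal barrier for $g_\eta$. It increases strictly from zero to the smallest positive root of $K=\eta$, which it approaches as $a\to\infty$. In particular, $g_\eta$ is strictly increasing.*

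*(b) A non-flat self-justifying bonus scale exists if and only if $\theta>\theta^*(r)$.*

*Proof.* (a) Let $g$ be exact, and put $\eta=ru(w(0))\ge0$. Since $w=w(0)+b$, we have $ru(w)=ru(b)+\eta e^{\gamma b}$. Equation (2.2) becomes
$$b'=e^{\gamma b}\big(\eta-K(b)\big),\qquad b(0)=0. \tag{5.2}$$
Its right side is continuously differentiable, so $\eta$ determines $b$. For $\eta=0$ we obtain $b=0$ and $g=0$. For $\eta>0$ the solution is strictly increasing. It is bounded exactly when $K=\eta$ has a positive root, that is, when $\eta\le\eta^*$. In that case it tends to the smallest such root, and separation of variables gives (5.1). Since $w$ is bounded, there are no other exact discounts.

Conversely, let $0<\eta\le\eta^*$. The bounded function $w=u^{-1}(\eta/r)+b_\eta$ solves (2.2) for $g_\eta$. By Lemma 2.1, $b_\eta$ is the optimal barrier, so $g_\eta$ is exact.

(b) Sufficiency follows from (a). For necessity, let $\delta=g(\infty)>0$. As in Lemma 3.1, $w$ is nondecreasing, so $b$ increases to a finite limit $B$. Reporting every loss earns a positive discount with positive probability, so $w(0)>0$. The right side of (2.2) converges as $a\to\infty$, and its limit is zero because $w$ is bounded. Hence
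$$\delta=H(B)+ru(w(0)+B)>H(B)+ru(B).$$
For each $\varepsilon>0$, the discounts in $(\delta-\varepsilon,\delta]$ have positive exposure. Thus (2.4) yields $\delta\le Q(B)$, and $\theta>\theta^*(r)$ follows. $\square$

The clock discards every report but the last. The next result shows that, apart from the boundary case, this does not affect existence.

**Theorem 5.2.** *Consider an exponential duration, and let the discount depend on the current date and all past reporting dates. A non-flat exact discount exists if and only if $\theta\ge\theta^*(r)$.*

*Proof.* We use two familiar devices from repeated games, a trigger rule and an extremal continuation value, cf. Abreu et al. (1990).

Let $\theta\ge\theta^*(r)$. Since $r>0$, the ratio defining $\theta^*(r)$ tends to infinity as $b\to0$ and as $b\to\infty$, so its infimum is attained. Hence $K\ge0$ at some positive point, and $K(B)=0$ for some $B>0$. Grant the discount $Q(B)$ until the first report, and none afterwards. The function $w$ equal to $B$ before the first report and to zero afterwards solves (2.2). The discount is therefore exact.

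Now let $\theta<\theta^*(r)$, so that $Q-H<ru$ on $(0,\infty)$. Let $g$ be exact, and suppose that $M=\sup_zw(z)>0$. Then $\max_{[0,M]}(Q-H)<ru(M)$. By continuity, there is $\varepsilon>0$ with
$$ru(M-\varepsilon)-\max_{[-\varepsilon,M]}(Q-H)\ge\varepsilon.$$
If $w(z)>M-\varepsilon$, then $b(z)\in[-\varepsilon,M]$, because $0\le w(z^\circ)\le M$. By (2.2) and exactness, $w(z+s)$ grows at rate at least $\varepsilon$ for as long as it exceeds $M-\varepsilon$. It is therefore unbounded, a contradiction. Hence $w=0$ and $b=0$, and the discount is flat. $\square$

## 6 Example

Let $\lambda=1$ and let $Y$ be exponential with mean one. The decimal values below are rounded evaluations of the stated formulas.

For $\gamma=0$ and $\delta=1$, we have $y(\tau)=\Lambda(\tau)=\log(1+\tau)$. By (3.7), the system with $\pi_2=1+\theta$, $\pi_1=\theta$ and $\mathcal S\ge T$ is self-justifying precisely when
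$$\frac\theta{1+\theta}=\frac{2(T+1)\log(1+T)}{T(T+2)}.$$
For $\theta=1/4$ this gives $T\approx34.8$, which is an upper bound on $T^*$. The distribution-free lower bound is $\ell(1/4)\approx8.02$. For an exponential duration,
$$K(b)=\theta(1-e^{-b})-(1+\theta)be^{-b}-\rho b.$$
With the same loading, the family (5.1) is nonempty when the mean duration $1/\rho$ exceeds about $24.2$.

For the risk aversion $\gamma=1/2$ used by Enzi and Thonhauser (2026), we get $H(b)=2(1-e^{-b/2})$ and
$$\theta^*(0)=\min_{b>0}\frac{2(1-e^{-b/2})}{1-(1+b)e^{-b}}-1\approx0.903.$$
Up to this loading, only flat scales are self-justifying, whatever the maturity. For $\theta^*(0)<\theta<1$, both parts of Theorem 4.1 apply.

**Remark 6.1.** Theorems 3.1 and 3.2 give a test that requires no knowledge of $F$ or $\gamma$. If a non-flat scale is calibrated and $\lambda T<\ell(\theta)$, then, within this model, bonus hunger among identical risks cannot be the explanation. Our proofs use that the barrier does not depend on wealth. They do not cover general utility functions or deductibles, nor, for a fixed maturity, transition rules that do not reset the clock.
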